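# Cost Operator Algorithms with Bidding for the Transportation Problem

Claude

*Autonomous unpublished manuscript*

Two deterministic primal simplex algorithms for the uncapacitated $m\times n$ transportation problem ($m,n\ge 2$) are derived from the cost operator method of Srinivasan and Thompson. The new operation is a bid: whenever a column is selected, the altered costs of its basic cells are lowered again by a fixed amount. Both algorithms start from any feasible basis and pivot only on cells of negative true reduced cost. They choose these cells without reading the supplies, demands or shipments. Degeneracy is resolved by perturbation, and degenerate pivots are counted. If all cells are permitted and the costs are integers with range $C\ge1$, the first algorithm makes at most $7mn\lceil\log_2 2C\rceil$ pivots. For arbitrary real costs the second makes at most $28m^2n\log_2^2(mn)$ pivots. For a full cost matrix with $m\le n$, these bounds improve on those of Orlin's primal network simplex algorithm by factors of order at least $n$ and $n/\log n$ respectively.

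*Key words:* Transportation Problem, Cost Operator Algorithm, Primal Network Simplex Method, Auction Algorithm, Strongly Polynomial Bound.

## 1. Introduction

Srinivasan and Thompson [12] showed that a transportation problem with $m$ warehouses, $n\ge m$ markets and integer rims can be solved by a primal basic method in a number of steps governed by the total supply $T$. Their cell and area cost operator algorithms need at most $2T-1$ and $T$ steps on nondegenerate problems, and at most $m(2T+1)-1$ and $m(T+1)$ steps in general. These bounds, like those for the later pivot rules of [1, 11], may be exponential in the length of the data.

Polynomial bounds were obtained by Tarjan [14] and by Goldfarb and Hao [7], who allowed pivots that increase the cost. Orlin [9] then gave a true primal simplex algorithm. On a network with $N$ nodes and $M$ arcs it makes $O(NM\log NC)$ pivots for integer costs of magnitude at most $C$, and $O(NM^2\log N)$ pivots for arbitrary costs. For a full $m\times n$ cost matrix these bounds are $O(mn^2\log nC)$ and $O(m^2n^3\log n)$. We know of no better published bounds, independent of the rims, for a primal pivot rule on the general transportation problem.

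This paper gives two cost operator algorithms with smaller bounds. The *bidding* algorithm takes at most $7mn\lceil\log_2 2C\rceil$ steps on a full matrix of integer costs with range $C\ge1$. Thus each bit of the costs requires a number of pivots at most linear in the number of variables. The *median* algorithm takes at most $28m^2n\log_2^2(mn)$ steps for arbitrary real costs. For square problems this lowers the strongly polynomial bound from $O(n^5\log n)$ to $O(n^3\log^2 n)$. A step contains at most one pivot. Both bounds hold for real rims, for every feasible starting basis and, after perturbation, for degenerate problems.

As in [12], the costs of the basic cells are altered so that the current basis is optimal, and are then moved towards their true values. Here, however, each step also lowers the altered costs of one column again. This operation is the price increment of the auction algorithms of Bertsekas [3] and Bertsekas and Castañón [4]. Its penalty on repeated choices recalls Zadeh's least-entered rule [16]. Guiding simplex pivots by a second dual vector is the idea of Orlin's premultipliers [9], the closest earlier work, and discarding variables by means of an approximate dual solution goes back to Tardos [13]. The main new points are an invariant that allows every pivot to be charged to one price increment, whatever the initial basis and prices, and a way of choosing initial prices under which $O(m\log^2 mn)$ rounds of bidding suffice.

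A bound on pivots means less if the rule may first solve the problem by other means. Once an optimum is known, a path of at most $m+n-1$ edges leads to it if the cost is ignored [5], and any pivot rule can be confined to the cells of the initial and the optimal basis. Our rules cannot take such a shortcut. They see only the costs and the successive bases, and the rims affect them only through the ratio test.

The improvement concerns the worst-case number of pivots. We make no claim about mean solution times, or about being faster than methods that do not use bases. When $T$ is small, as in the assignment problem, the bounds of [12] and Akgül's $O(n^2)$ bound for that problem [2] are not improved.

Section 2 fixes the notation. Section 3 states the bidding algorithm with an example, and Section 4 counts the work in a step. Section 5 proves convergence and Section 6 derives the first bound. The median algorithm is stated in Section 7 and analysed in Section 8, where the results are also carried over to minimum cost flows. The proofs of the pivot bounds use only elementary linear programming and graph theory.

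## 2. Notation and definitions

Let $I=\{1,\dots,m\}$ be the rows and $J=\{1,\dots,n\}$ the columns, with $m,n\ge2$. Let $E\subseteq I\times J$ be the set of permitted cells. Problem P is

$$\text{Minimize}\quad Z=\sum_{(i,j)\in E}c_{ij}x_{ij}\qquad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge0 .$$

The data are real, and all sums and minima are over permitted cells. The $a_i$ and $b_j$ are the *rims*. We call P *full* if $E=I\times J$. The proofs do not require $m\le n$, although the bounds are best when the problem is oriented in that way.

A *line* is a row or a column. A *basis* $B\subseteq E$ is a spanning tree on the $m+n$ lines, and we assume that a feasible basis is given. If $d_j$ is the number of basic cells in column $j$, then

$$1\le d_j\le m,\qquad \sum_{j\in J}(d_j-1)=m-1. \tag{1}$$

The *multipliers* $u^B,v^B$ satisfy $u^B_i+v^B_j=c_{ij}$ on $B$. They are unique up to adding a constant to $u^B$ and subtracting it from $v^B$. The *reduced costs* are $r^B_{ij}=c_{ij}-u^B_i-v^B_j$, and a feasible basis is *optimal* if none of them is negative.

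A *pivot* on a nonbasic cell $(p,q)$ follows the path in $B$ from column $q$ to row $p$. The cells that this path traverses from a column to a row are the *givers*. A giver with the smallest shipment leaves the basis, and $(p,q)$ enters.

**Remark 1.** Let $e_1,\dots,e_{m+n-1}$ be the cells of the starting basis. For each $k$, add $\eta2^{-k}$ to the shipment in $e_k$ and to the rims of its row and column. The starting basis remains feasible.

Deleting a cell from any basis splits the lines into two sets. Up to sign, the shipment in that cell is the supply minus the demand of one of these sets. The perturbation changes it by $\eta\sum\pm2^{-k}$, where the sum is over the cells $e_k$ joining the two sets. This sum is nonempty and therefore nonzero. Hence, for sufficiently small $\eta>0$, every feasible basis of the perturbed problem has positive shipments and is feasible for P. If it is optimal for the perturbed problem, it is optimal for P.

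No value of $\eta$ has to be chosen. One stores the coefficient of $\eta$ with each shipment and uses it to break ties in the ratio test. *From now on we assume that all feasible bases have positive shipments.*

Fix an optimal basis $B^*$, with multipliers $u^*,v^*$ and reduced costs $r^*_{ij}\ge0$. These are used only in the analysis. A feasible basis on which $r^*$ vanishes has the same multipliers and is therefore optimal.

**Definition 1.** The *spread* of a vector $z$ is $\|z\|=\max_k z_k-\min_k z_k$.

**Lemma 1.** *If $v_j=\min_i(c_{ij}-y_i)$ for all $j$, then $\|v-v^*\|\le\|y-u^*\|$. If $y_i=\min_j(c_{ij}-v_j)$ for all $i$, then $\|y-u^*\|\le\|v-v^*\|$.*

**Proof.** Every column meets $B^*$, so $v_j^*=\min_i(c_{ij}-u_i^*)$. If all $y_i-u_i^*$ lie in $[\alpha,\beta]$, it follows that all $v_j-v_j^*$ lie in $[-\beta,-\alpha]$. The second statement is symmetric. ∎

**Definition 2.** Given a basis $B$ and vectors $u,v$, the *slack* of a cell and the *height* of a row are

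$$s_{ij}=c_{ij}-u_i-v_j,\qquad h_i=u_i^B-u_i .$$

If no slack is negative, the *modified problem* $\hat{\mathrm P}$ has cost $u_i+v_j$ on each basic cell and the true cost on every other cell.

A feasible basis $B$ is optimal for its modified problem. Heights are determined up to a common constant, which will not matter. For every permitted cell,

$$s_{ij}=r^B_{ij}+h_i+v_j^B-v_j. \tag{2}$$

In particular, *the basic cells of a column are ordered by slack exactly as their rows are ordered by height.*

## 3. The bidding cost operator algorithm

Both algorithms use the following routine. Its input is the current feasible basis $B$, an *estimate* $y\in\mathbb R^I$ and a *radius* $R>0$. No relation between $B$ and $y$ is required.

**(A1) Bidding routine**

(1) Set $\varepsilon=R/(4m)$ and $u=y$. For each column set $v_j=\min_i(c_{ij}-y_i)$ and $t_j=0$.

(2) Find a cell $(p,q)\in E$, basic or not, that maximizes $u_p^B+v_q-c_{pq}$. Break ties arbitrarily, and call the maximum $\theta$.

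(3) Replace $u_i$ by $\max(u_i,\;u_i^B-\theta)$ for every row $i$.

(4) If $r^B_{pq}<0$, pivot on $(p,q)$.

(5) Replace $v_q$ by $v_q-\varepsilon$ and $t_q$ by $t_q+1$.

(6) If $t_j\ge m$ for all $j$, report *success* and return the estimate $y'_i=\min_j(c_{ij}-v_j)$. Otherwise, if $\sum_jt_j=7mn$, report *failure*. Otherwise go to (2).

A *step* is one pass through operations (2)–(6), so a call of (A1) has at most $7mn$ steps. The basis reached is kept whether the call succeeds or fails.

Lemma 2 will show that no slack becomes negative and that the entering cell has slack zero. The routine is therefore a cost operator method. Operation (3) raises some basic costs of $\hat{\mathrm P}$ towards their true values. Operation (4) passes to another optimal basis of $\hat{\mathrm P}$ and restores the cost of the leaving cell. Operation (5), the bid, lowers the basic costs in column $q$. The routine is also a primal simplex method for P, since every entering cell has negative true reduced cost.

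For integer costs, let $C$ be the difference between the largest and the smallest cost. We assume $C\ge1$, since otherwise every feasible basis is optimal.

**(A2) Bidding cost operator algorithm**

(1) Set $y=0$. Set $R=C$ if P is full, and $R=mC$ otherwise.

(2) Apply (A1) with estimate $y$ and radius $R$. Replace $y$ by the estimate returned.

(3) If $R\le1$, stop. Otherwise halve $R$ and go to (2).

**Example 1.** The problem solved in [12] has

$$c=\begin{pmatrix}3&6&3&4\\6&5&11&15\\1&3&10&5\end{pmatrix},\qquad a=(80,90,55),\qquad b=(70,60,35,60).$$

Start from $x_{11}=70$, $x_{14}=10$, $x_{22}=60$, $x_{23}=30$, $x_{33}=5$, $x_{34}=50$, for which $Z=1180$. We apply (A1) with $y=(3,5,1)$ and $R=24$, so that $\varepsilon=2$. Ties are broken by the smallest row and then the smallest column. The table shows $u^B$ and $v$ before each step and $Z$ after it.

| Step | $u^B$ | $v$ | $(p,q)$ | $r^B_{pq}$ | Leaving cell | $Z$ |
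|---|---|---|---|---|---|---|
| 1 | (0, 2, 1) | (0, 0, 0, 1) | (3, 1) | −3 | (3, 4) | 1030 |
| 2 | (0, −1, −2) | (−2, 0, 0, 1) | (1, 3) | −9 | (3, 3) | 985 |
| 3 | (0, 8, −2) | (−2, 0, −2, 1) | (2, 2) | 0 | none | 985 |
| 4 | (0, 8, −2) | (−2, −2, −2, 1) | (2, 2) | 0 | none | 985 |
| 5 | (0, 8, −2) | (−2, −4, −2, 1) | (2, 1) | −5 | (1, 1) | 910 |
| 6 | (0, 8, 3) | (−4, −4, −2, 1) | (2, 2) | 0 | none | 910 |
| 7 | (0, 8, 3) | (−4, −6, −2, 1) | (3, 4) | −2 | (2, 3) | 880 |

The basis is now optimal, and the remaining steps make no pivot.

## 4. Computational effort

A direct implementation of a step scans the cost matrix once, as a step of [12] may have to do. The scan can be avoided by keeping the numbers $c_{ij}-v_j$ of each row in a heap. Operation (2) then compares $m$ row minima, and operation (5) changes at most one key in each heap.

By eq. (1), the columns with $d_j\ge2$ contain at most $2m-2$ basic cells. These cells connect all the rows and determine $u^B$. Together with the basic cells of column $q$ they also contain the pivot path. If basic cells are stored by columns and the columns with $d_j\ge2$ are kept in a list, a pivot and the recomputation of $u^B$ take $O(m)$ operations.

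A step thus takes $O(m\log n)$ arithmetic operations and comparisons. A call of (A1), including its initialization, takes $O(m^2n\log n)$. No computational tests are reported here.

## 5. Convergence of the bidding routine

We show that (A1) succeeds whenever $\|y-u^*\|\le R$, and that a successful call returns an estimate within $R/2$ of $u^*$.

**Lemma 2.** *No slack is ever negative in* (A1). *After operation* (3), *row $p$ has maximum height, $s_{pq}=0$, and*

$$-r^B_{pq}=(h_p-h_i)+s_{iq}\qquad\text{for every }(i,q)\in B. \tag{3}$$

*If operation* (4) *makes no pivot, then all basic cells of column $q$ have slack zero at that moment.*

**Proof.** The slacks are nonnegative after operation (1). Operation (4) leaves them unchanged, and operation (5) decreases none.

In operation (2) we have $\theta=\max_{(i,j)\in E}(h_i-s_{ij})$. Operation (3) replaces $h_i$ by $\min(h_i,\theta)$. If $h_i>\theta$, it lowers $s_{ij}$ by $h_i-\theta\le s_{ij}$, so the slacks stay nonnegative. Before this operation $h_p=\theta+s_{pq}$. After it, therefore, $h_p=\theta$ and $s_{pq}=0$.

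Subtracting eq. (2) for $(i,q)$ from eq. (2) for $(p,q)$ gives eq. (3). Both terms on its right side are nonnegative, so both vanish if $r^B_{pq}\ge0$. ∎

We cannot choose the leaving cell. The following property restricts it sufficiently.

**Definition 3.** A basic cell $(i,j)$ is *dominant* if at least one of the two components of the tree $B-\{(i,j)\}$ contains no row higher than row $i$.

**Lemma 3.** *During a call of* (A1):

(a) *a cell is dominant immediately after it enters the basis;*

(b) *a dominant cell remains dominant as long as it is basic;*

(c) *if the leaving cell is dominant, it has the largest slack among the basic cells of its column.*

**Proof.** Operation (3) applies the same nondecreasing function to all heights, and operation (5) changes no height. Both preserve dominance. It remains to examine a pivot on $(p,q)$. Let $B$ and $h$ denote the basis and the heights just before the pivot, and let $B'$ be the new basis.

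For $e=(i,j)\in B$, let $W_e$ be the component of $B-\{e\}$ that does not contain $p$. Then

$$\text{if $e$ is dominant, no row of $W_e$ is higher than row $i$.} \tag{4}$$

Indeed, if it is the other component that satisfies Definition 3, then $h_i\ge h_p$, and row $i$ has maximum height by Lemma 2.

Let $f=(k,l)$ be the leaving cell. Put $Y=W_f$, and let $X$ be the other component of $B-\{f\}$. Since $f$ is a giver, columns $q,l$ lie in $Y$ and rows $p,k$ lie in $X$. Every other basic cell of column $l$ has its row in $Y$. Statement (c) now follows from (4) and eq. (2).

Put $\delta=-r^B_{pq}>0$. Multipliers for $B'$ are obtained by adding $\delta$ to $u^B$ on the rows of $Y$ and subtracting $\delta$ from $v^B$ on the columns of $Y$. The heights in $Y$ thus rise by $\delta$, while those in $X$ are unchanged. The components of $B'-\{(p,q)\}$ are $X$ and $Y$, and no row of $X$ is higher than $p$. This proves (a).

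For (b), let $e=(i,j)\ne f$ be dominant in $B$, and consider the path in $B$ from $q$ to $p$.

*Case 1: $e$ is not on the path.* Then $W_e$ is disjoint from the path and is a component of $B'-\{e\}$. It lies, together with $e$, wholly in $X$ or wholly in $Y$. Its heights change by the same amount as $h_i$, so $e$ remains dominant by (4).

*Case 2: $e$ is on the path between $f$ and $p$.* Then $W_e\setminus Y$ is a component of $B'-\{e\}$. This component and row $i$ lie in $X$, so again $e$ remains dominant by (4).

*Case 3: $e$ is on the path between $q$ and $f$.* Then $W_e\cup X$ is a component of $B'-\{e\}$. Row $i$ and the rows of $W_e$ lie in $Y$ and rise together, so only the rows of $X$ need be checked. Let $(i_0,q)$ be the first cell of the path. Either $i_0=i$ or $i_0\in W_e$, and hence $h_i\ge h_{i_0}$ by (4). By eq. (3),

$$h_i+\delta\ \ge\ h_{i_0}+\delta\ =\ h_p+s_{i_0q}\ \ge\ h_p .$$

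The new height of row $i$ is therefore at least that of every row of $X$. ∎

A column consequently behaves like a queue. Cells join it with slack zero, each bid adds $\varepsilon$ to their slacks, and a cell that has joined can leave only when its slack is the largest.

**Lemma 4.** *At the end of any step, if $t_j\ge m$, then $s_{ij}\le d_j\varepsilon$ for every basic cell $(i,j)$ of column $j$.*

**Proof.** Say that a set of basic cells has property $Q_k$ if either

- all of its cells have slack at most $k\varepsilon$, or
- at least $k$ of its cells are dominant and have slack at most $k\varepsilon$.

Every set has $Q_0$. We prove by induction on the steps that the basic cells of column $j$ have $Q_k$ for $0\le k\le t_j$.

Operation (3) increases no slack and preserves dominance, so it preserves $Q_k$. The old basic cells of a column that survive operation (4) also retain $Q_k$. By Lemma 3(b), this could fail only if the leaving cell were a dominant cell of that column with slack at most $k\varepsilon$. But then the first alternative holds, by Lemma 3(c). This completes the induction for columns other than $q$.

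For column $q$, let $1\le k\le t_q+1$, where $t_q$ is the count before the step. If there was no pivot, Lemma 2 shows that all basic cells of the column have slack $\varepsilon$ after operation (5). If there was a pivot, the surviving cells have $Q_{k-1}$ before operation (5), which adds $\varepsilon$ to their slacks. The entering cell is then one more dominant cell, and its slack is $\varepsilon$. In both cases the column has $Q_k$.

Finally, if $t_j\ge m$, then $d_j\le t_j$, and either alternative of $Q_{d_j}$ gives the assertion. ∎

**Theorem 1.** *Let* (A1) *be applied to any feasible basis, with estimate $y$ and radius $R$.*

(A) *If $\|y-u^*\|\le R$, the routine succeeds.*

(B) *Whenever the routine succeeds, $\|y'-u^*\|\le R/2$, and $r^*_{ij}<R$ for every cell of the final basis.*

**Proof.** We use a path argument of the kind customary in cost scaling [6]. Consider the state at the end of the call, and put $g_j=v_j^*-v_j$.

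Form a directed graph on the lines, with an arc from column $j$ to row $i$ for each $(i,j)\in B$, and an arc from row $i$ to column $j$ for each $(i,j)\in B^*$. The shipments of the two bases form a circulation that is positive on every arc. Every arc therefore lies on a directed cycle. Since the graph is connected, it is strongly connected.

For every cell, $s_{ij}=r^*_{ij}+u_i^*-u_i+g_j$. If $(i,j)\in B$ and $(i,j')\in B^*$, it follows that

$$r^*_{ij}+g_j-g_{j'}=s_{ij}-s_{ij'}\le s_{ij}. \tag{5}$$

Consider a simple directed path from a column $j$ to a column $j'$ on which every column except possibly $j'$ has count at least $m$. The path contains at most $m$ rows, and hence at most $m$ columns other than $j'$. By eq. (1), these columns contain at most $2m-1$ basic cells in all. Summing (5) along the path and using $r^*\ge0$ and Lemma 4 gives

$$g_j-g_{j'}\le(2m-1)\varepsilon. \tag{6}$$

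(A) Suppose that the routine fails. Then some column $j$ has $t_j\ge7m$, and some column has count less than $m$. Follow a simple directed path from $j$ to such a column, and stop at the first column $j'$ with $t_{j'}<m$. By Lemma 1, the spread of $g$ at the start of the call was at most $R=4m\varepsilon$. Each bid has added $\varepsilon$ to one component of $g$. Hence

$$g_j-g_{j'}\ \ge\ (t_j-t_{j'})\varepsilon-4m\varepsilon\ \ge\ (2m+1)\varepsilon,$$

which contradicts (6).

(B) After a success, (6) applies to every pair of columns. Thus $\|v-v^*\|\le(2m-1)\varepsilon<R/2$, and Lemma 1 gives the bound for $y'$. For $(i,j)\in B$, choose any $(i,j')\in B^*$. By (5) and Lemma 4,

$$r^*_{ij}\ \le\ s_{ij}+g_{j'}-g_j\ \le\ m\varepsilon+(2m-1)\varepsilon\ <\ R. \qquad ∎$$

## 6. Theoretical bounds for the bidding cost operator algorithm

**Theorem 2.** *Let the costs be integers with range $C\ge1$. From any feasible basis, with degeneracy treated as in Remark 1, algorithm* (A2) *reaches an optimal basis in at most*

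$$7mn\lceil\log_2 2C\rceil$$

*steps if* P *is full, and in at most $7mn\lceil\log_2 2mC\rceil$ steps otherwise.*

**Proof.** Let $R_0$ be the initial radius. We first check that $\|u^*\|\le R_0$. Suppose P is full. Given rows $i$ and $k$, choose $(k,j)\in B^*$. Then $u_i^*-u_k^*\le c_{ij}-c_{kj}\le C$. If P is not full, the same inequality holds for rows that have cells of $B^*$ in a common column. Since $B^*$ is connected, $\|u^*\|\le(m-1)C$.

By Theorem 1 and induction, $\|y-u^*\|\le R$ at every call, and every call succeeds. There are $1+\lceil\log_2R_0\rceil$ calls, each of at most $7mn$ steps. The last has $R\le1$, so that $r^*_{ij}<1$ on the final basis. The $r^*_{ij}$ are nonnegative integers. They therefore vanish on the final basis, which is optimal. ∎

For a full problem with $m\le n$, this bound is below the bound $m(T+1)$ of [12] once $T\ge7n\lceil\log_22C\rceil$, that is, once the average market requirement is at least $7\lceil\log_22C\rceil$. It does not grow with $T$.

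In Orlin's analysis [9], each arc may enter the basis $O(N)$ times in a scaling phase. In (A1), all the cells of a column share one counter, whose average value is at most $7m$. This accounts for the factor $n$ saved. In exchange, the slack allowed in a column grows with the number of its basic cells, but eq. (1) keeps the total along any path below $2m\varepsilon$.

By Section 4, algorithm (A2) takes $O(m^2n\log n\log 2C)$ operations on a full problem. Tarjan's implementation [15] of Orlin's algorithm takes $O(mn^2\log n\log nC)$. The saving in total work is thus substantial mainly when $m$ is much smaller than $n$.

## 7. Median cost operator algorithm

For real costs, repeated halving of the radius gives no bound in terms of $m$ and $n$ alone. Theorem 1, however, allows any estimate to be tried at any radius, regardless of the current basis. We use this freedom to skip most of the radii.

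**Definition 4.** A *link* $\ell$ is a pair of distinct permitted cells $(i,j),(k,j)$ in one column. It is regarded as an edge between rows $i$ and $k$. Its *residual* at $y\in\mathbb R^I$ is

$$\phi_\ell(y)=(c_{ij}-y_i)-(c_{kj}-y_k).$$

The order of the two cells affects only the sign. The set of all links is $\Lambda$. A link is *exact* if $\phi_\ell(u^*)=0$.

Two cells of $B^*$ in one column form an exact link, so the exact links connect all the rows. For any $y,z$ we have

$$|\phi_\ell(y)-\phi_\ell(z)|\le\|y-z\|. \tag{7}$$

The algorithm keeps a set $H$ of links that may still be exact.

**(A3) Median cost operator algorithm**

(0) Set $H=\Lambda$.

(1) If the current basis is optimal, stop.

(2) Find $y$ minimizing $\sum_{\ell\in H}|\phi_\ell(y)|$.

(3) Let $\mu_1<\dots<\mu_K$ be the distinct nonzero values of $|\phi_\ell(y)|$ over all $\ell\in\Lambda$. Set $\alpha=0$, $\beta=K$ and $z=y$.

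(4) While $\beta-\alpha>1$, put $\nu=\lfloor(\alpha+\beta)/2\rfloor$ and apply (A1) with estimate $y$ and radius $m\mu_\nu$. After a success, set $\beta=\nu$ and let $z$ be the estimate returned. After a failure, set $\alpha=\nu$.

(5) Set $R=m\mu_\beta$. Do the following $\lceil\log_22m^2\rceil$ times: apply (A1) with estimate $z$ and radius $R$, replace $z$ by the estimate returned, and halve $R$.

(6) Delete from $H$ every link with $|\phi_\ell(z)|>R$. Go to (1).

A *stage* is one pass through operations (2)–(6). In operation (3) we have $K\ge1$. Otherwise $c_{ij}-y_i$ would be constant in each column, all reduced costs would vanish, and the algorithm would have stopped.

**Remark 2.** Operation (2) is the dual of a minimum cost circulation problem on the $m$ rows, in which each link of $H$ carries a flow between $-1$ and $1$. An optimal circulation and optimal node potentials can be found in strongly polynomial time [13]. This auxiliary problem depends only on $H$ and the costs. For $m=2$ it asks for a median of the numbers $c_{1j}-c_{2j}$ belonging to the links in $H$. Remark 3 below replaces it by a random choice.

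## 8. Bounds for the median cost operator algorithm

For a nonempty proper subset $S$ of the rows, the *cut* of $S$ in $H$ is the set of links in $H$ with exactly one row in $S$.

**Lemma 5.** *In each stage, all calls in operation* (5) *succeed and no exact link is deleted. Let $D=\|y-u^*\|$, where $y$ is the vector found in operation* (2).

(a) *If $D=0$, the stage ends with an optimal basis.*

(b) *If $D>0$, the stage deletes every link of $H$ with $|\phi_\ell(u^*)|\ge D/(m-1)$.*

(c) *If $D>0$, the stage deletes at least half of the links of some nonempty cut in $H$.*

*Only* (c) *uses the way in which $y$ is chosen.*

**Proof.** Put $w=y-u^*$, and let $\mu$ be the largest value of $|\phi_\ell(y)|$ over the exact links. For an exact link between rows $i$ and $k$ this value is $|w_i-w_k|$. Since the exact links connect the rows,

$$\mu\le D\le(m-1)\mu. \tag{8}$$

By Theorem 1(A), a call in operation (4) succeeds whenever $\mu_\nu\ge\mu$. At the end of that operation $\alpha=\beta-1$, and therefore

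$$\beta=1\qquad\text{or}\qquad\mu_{\beta-1}<\mu. \tag{9}$$

This argument does not require the outcomes of the calls to be monotone in $\nu$.

Throughout operation (4) we have $\|z-u^*\|\le m\mu_\beta$. This holds initially by (8), and after each success by Theorem 1(B). Theorem 1 now shows that all calls in operation (5) succeed, and that at its end

$$\|z-u^*\|\le R\le\frac{\mu_\beta}{2m}. \tag{10}$$

By (7), an exact link has $|\phi_\ell(z)|\le R$ and is not deleted. In particular, $H$ always connects the rows.

(a) If $D=0$, then $\mu=0$, and $\beta=1$ by (9). The last call had radius $2R<\mu_1$, so $r^*_{ij}<\mu_1$ for all basic cells. Suppose a basic cell $(i,j)$ has $r^*_{ij}>0$. With a cell $(k,j)\in B^*$ it forms a link $\ell\in\Lambda$ for which $|\phi_\ell(y)|=|\phi_\ell(u^*)|=r^*_{ij}$. This contradicts the definition of $\mu_1$. Hence $r^*$ vanishes on the basis.

(b) If $D>0$, then $\mu$ is one of $\mu_1,\dots,\mu_K$. Thus $\mu_\beta\le\mu\le D$ by (9) and (8), and $2R<D/(m-1)$ by (10). By (7) and (10), a link with $|\phi_\ell(u^*)|\ge D/(m-1)$ has $|\phi_\ell(z)|>R$.

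(c) When the $m$ components of $w$ are sorted, two consecutive ones differ by at least $D/(m-1)$. Let $S$ be the set of rows above this gap. Its cut in $H$ is nonempty. Write each link of the cut with its row $i\in S$ first and its row $k\notin S$ second. Then

$$\phi_\ell(u^*)=\phi_\ell(y)+w_i-w_k\ \ge\ \phi_\ell(y)+\frac{D}{m-1}. \tag{11}$$

Decreasing $y$ on $S$ by a small amount increases every residual in the cut by that amount, and changes no other residual in $H$. Since $y$ minimizes the sum of the absolute residuals, at least half of the links of the cut must have $\phi_\ell(y)\ge0$. These links are deleted, by (11) and (b). ∎

We measure progress by the number of spanning trees of $H$. The inequality behind the next lemma is a standard one, and we include its proof.

**Lemma 6.** *Deleting at least half of the edges of a nonempty cut of a multigraph leaves at most half of its spanning trees.*

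**Proof.** Let the cut have $k$ edges, and let $e$ be one of them. Given a spanning tree without $e$, add $e$ and remove another edge of the cut from the cycle formed. The result is a spanning tree containing $e$, and each such tree arises in at most $k-1$ ways. Deleting $e$ therefore leaves at most a fraction $(k-1)/k$ of the trees. Deleting $k'\ge k/2$ edges of the cut in succession leaves at most a fraction

$$\frac{k-1}{k}\cdot\frac{k-2}{k-1}\cdots\frac{k-k'}{k-k'+1}=\frac{k-k'}{k}\le\frac12. \qquad ∎$$

**Theorem 3.** *Let the costs and rims be arbitrary real numbers. From any feasible basis, with degeneracy treated as in Remark 1, algorithm* (A3) *reaches an optimal basis in at most*

$$28\,m^2n\log_2^2(mn)$$

*steps of the bidding routine, and hence in at most that many pivots.*

**Proof.** Two rows are joined by at most $n$ links. By Cayley's formula, $\Lambda$ has at most $m^{m-2}n^{m-1}\le(mn)^{m-1}$ spanning trees, while $H$ always has at least one. By Lemmas 5(c) and 6, there are at most $(m-1)\log_2(mn)$ stages with $D>0$. A stage with $D=0$ is the last. Hence there are at most $m\log_2(mn)$ stages.

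Since $K\le m^2n/2$, the number of calls of (A1) in a stage is at most

$$\lceil\log_2K\rceil+\lceil\log_22m^2\rceil\ \le\ \log_2(4m^4n)\ \le\ 4\log_2(mn).$$

Each call has at most $7mn$ steps, and the bound follows. ∎

By Section 4 and Remark 2, the total number of arithmetic operations and comparisons in (A3) is also bounded by a polynomial in $m$ and $n$.

**Remark 3.** In place of operation (2), one may draw a spanning tree $F$ of $H$ uniformly at random and solve $\phi_\ell(y)=0$ for $\ell\in F$. The expected number of steps is then at most twice the bound of Theorem 3.

To see this, call $\max_{\ell\in F}|\phi_\ell(u^*)|$ the weight of $F$. The weight is at least $D/(m-1)$. If $D>0$, Lemma 5(b) shows that the stage destroys every spanning tree whose weight is at least that of $F$. With probability at least one half, at least half of the spanning trees have such a weight. Each stage therefore has probability at least one half of being the last or of halving the number of trees, and the expected number of stages is at most $2m\log_2(mn)$.

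**Corollary.** *Consider a minimum cost flow problem on a connected network with $N$ nodes and $M\ge2$ arcs, without loops or parallel arcs, and with a given feasible spanning tree basis. There are deterministic primal network simplex rules with the following bounds.*

(A) *If the arcs are uncapacitated and no directed cycle has negative cost, $O(N^3\log^2N)$ pivots suffice. If in addition the costs are integers of magnitude at most $C\ge1$, then $O(N^2\log NC)$ pivots suffice.*

(B) *If all arcs have finite positive capacities, $O(N^2M\log^2N)$ pivots suffice.*

**Proof.** Let $\sigma_i$ be the net supply at node $i$.

(A) We use Orden's reduction [8]. Put $U=\sum_i|\sigma_i|$. Each node $i$ gives a row with supply $\sigma_i+2U+1$, a column with demand $2U+1$, and a diagonal cell $(i,i)$ of cost zero. Each arc $(i,j)$ gives a cell of the same cost. A feasible spanning tree together with all diagonal cells is a feasible basis, and the reduced costs agree.

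In a tree solution, the flow on an arc and the total flow into a node are at most $U$. Every diagonal cell therefore ships more than $U$. A pivot cycle of negative cost contains a backward arc, which is a giver shipping at most $U$. Hence no diagonal cell ever leaves, and every pivot is a pivot of the network problem. Apply Theorems 2 and 3 with $m=n=N$.

(B) Take a row for each node. For each arc $e=(i,k)$ with capacity $\kappa_e$, take a column with demand $\kappa_e$. The cell $(i,e)$ has the cost of the arc and carries its flow. The cell $(k,e)$ has cost zero and carries the unused capacity. The supply of row $i$ is $\sigma_i$ plus the total capacity entering $i$.

In a basis, the columns with two basic cells form a spanning tree of the network, and the other columns are arcs at one of their bounds. Bases, reduced costs and pivots thus correspond. Apply Theorem 3 with $m=N$ and $n=M$. ∎

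For dense networks, Orlin's strongly polynomial bound is $O(N^5\log N)$. The corollary gives $O(N^3\log^2N)$ without capacities and $O(N^4\log^2N)$ with them. It gives no improvement when $M=O(N)$. We do not know whether a rule that never reads the rims can solve every transportation problem with real costs in a number of pivots within logarithmic factors of $mn$.
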